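# Ergodic Asymmetric Laplace Processes with a Prescribed Correlation Function

Claude

*Autonomous unpublished manuscript*

## Abstract

The asymmetric Laplace process used for quantile regression in computer experiments attaches one exponential variable to an entire Gaussian field. This gives exact marginals with any correlation function, but the process is not ergodic, and a single realization does not have the quantiles that the model prescribes. We ask whether the common variable can be removed with no change to the marginals or the correlation function. We show that it can be whenever the correlation function has a spectral density, and that the resulting process is mixing and still conditionally Gaussian.

The method applies to the general problem of matching a marginal law and a spectrum. Every symmetric unimodal density with finite variance and every almost everywhere continuous spectral density are attained together, exactly, by a mixing field. The corresponding correlation functions are therefore all Spearman correlation functions of mixing fields. For an arbitrary marginal on a lattice, every summable correlation function attained by a stationary field is attained by a mixing one after an arbitrarily small nugget is added. We also determine the threshold nugget above which all summable correlation functions are attainable.

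## 1 Introduction

Gaussian processes have three properties that are rarely found together. The marginal law is known, the correlation function can be chosen freely, and, when there is a spectral density, averages over one realization converge to expectations. For quantile analysis of computer experiments, Liu (2014, Chapter 3) uses an asymmetric Laplace process (ALP) of Lum and Gelfand (2012), in which one exponential variable $W$ is shared by all inputs. This choice is presented as a simplification. It keeps the first two properties and loses the third. As Bolin (2014) observes for global scale mixtures, each realization is just a rescaled Gaussian one.

Existing models each give up one of the three properties.

- Global scale mixtures (Opitz, 2016) and sinusoids with random frequencies (Kay, 2010) allow any spectrum, but are not ergodic.
- Laplace moving averages (Åberg and Podgórski, 2011; Bolin, 2014) are ergodic and allow any spectral density. Their marginals depend on the kernel and are in general not Laplace.
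- Superpositions of Markov processes (Barndorff-Nielsen, 2001; Bibby et al., 2005) and differences of chi-squared fields have exact marginals, but only for special nonnegative correlation functions. Pointwise transformations of Gaussian fields (Grigoriu, 1998) distort the correlation function, and so do the varying scales of Lum and Gelfand (2012).

Numerical methods for matching a marginal and a spectrum (Sondhi, 1983; Schreiber and Schmitz, 1996) generally match one of them only approximately. There are also real obstructions. Certain singular spectra force an ergodic sequence to be Gaussian (Foiaş and Strătilă, 1968; Parreau, 2023), and a finitely valued sequence with a spectral gap is periodic (Borichev et al., 2017). To our knowledge, no non-Gaussian marginal has been shown to be compatible with ergodicity and every spectral density.

We prove that the Laplace law is such a marginal. The proof begins with the classical device of pasting independent copies of a non-ergodic field on large cells (Parthasarathy, 1961). Pasting creates a small error. We arrange that the error can be cancelled by another non-ergodic field, which is pasted on a small fraction of much larger cells, and we repeat. The changes are summable, so mixing survives in the limit, as in the $\bar d$-limits of Ornstein (1974). The main work is to keep each remaining deficit realizable.

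Two earlier results are close to our lattice theorem. Jenkinson (2001) realizes interior values of finitely many averages by ergodic measures. Koralov (2005) realizes small pair correlations of a dilute lattice gas by a Gibbs field. Our theorem prescribes all lags, allows any marginal with finite variance, and has no smallness condition on the correlations.

Section 2 describes the model, and Section 3 states the results. Examples are given in Section 4 and a discussion in Section 5. The proofs are collected in Section 6.

## 2 Asymmetric Laplace processes with a varying scale

For $\tau\in(0,1)$ and $x\in\mathbb R^d$, consider

$$\epsilon_\tau(x)=\sigma\{a_\tau Y(x)+b_\tau W(x)\},\qquad a_\tau=\sqrt{\frac{2}{\tau(1-\tau)}},\quad b_\tau=\frac{1-2\tau}{\tau(1-\tau)}.\tag{2.1}$$

Suppose that $W(x)$ is standard exponential and that $Y(x)$ given $W(x)$ is $N(0,W(x))$. Then $\epsilon_\tau(x)$ has the asymmetric Laplace law $F_\tau$, whose $\tau$th quantile is zero (Kozubowski and Podgórski, 2000).

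The model of Liu (2014) takes $W(x)\equiv W$ and $Y=\sqrt W Z$, where $Z$ is an independent standard Gaussian field with correlation function $\psi$. Thus $EY(x)Y(x+h)=\psi(h)$. If $\psi$ vanishes at infinity, the fraction of negative errors on an expanding grid tends to $\Phi(-b_\tau\sqrt W/a_\tau)$. For $\tau\ne1/2$ this limit is random, and only its expectation equals $\tau$. We seek an ergodic pair $(W,Y)$ with the same marginals and the same $\psi$.

Stationarity is always strict. A stationary field is *mixing* if $P(A\cap T_x^{-1}A')\to P(A)P(A')$ as $|x|\to\infty$ for all events $A,A'$, where $T_x$ denotes translation. A mixing field is ergodic, and so is its restriction to a grid. A centered complex field $\zeta$ has spectral density $f_\zeta$ if
$$E\zeta(x+h)\overline{\zeta(x)}=\int e^{i\lambda\cdot h}f_\zeta(\lambda)\,d\lambda.$$
It is *circular* if $e^{i\alpha}\zeta$ has the same law as $\zeta$ for every real $\alpha$. Densities may be infinite on null sets.

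## 3 Existence results

We use the following conditions.

(A1) The real correlation function $\psi$ has a spectral density $f$.

(A2) The density $f$ is lower semicontinuous.

(A3) The function $g$ is a lower semicontinuous probability density with mean 1, and $\{g>0\}$ is an interval $J\subset(0,\infty)$.

(A4) The function $p$ is a rotation invariant, lower semicontinuous probability density on $\mathbb C$ with $\int|z|^2p=1$. The set $\mathbb D=\{p>0\}$ is an open disc centered at zero, possibly the whole plane.

Condition (A1) cannot be weakened to the absence of spectral atoms, because of the Foiaş–Strătilă theorem. Condition (A2) holds, after a change on a null set, whenever $f$ is continuous almost everywhere. It allows gaps, jumps and poles, and it covers every integrable $\psi$. The exponential density satisfies (A3).

The first theorem removes the common scale.

**Theorem 3.1** *Under (A1) and (A3), there is a mixing stationary field $(\Lambda,W,Y)$ on $\mathbb R^d$ such that*

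*(i) $W(x)$ is a function of the field $\Lambda$ and has density $g$;*

*(ii) given $\Lambda$, the field $Y$ is centered Gaussian, and $Y(x)$ has variance $W(x)$;*

*(iii) $EY(x)Y(x+h)=\psi(h)$ for all $x$ and $h$.*

*Given a compact set $D$ and $\alpha>0$, the field can be chosen so that*
$$E|W(x)-W(0)|\le\alpha,\qquad E|Y(x)-\sqrt{W(0)}Z(x)|^2\le\alpha\qquad(x\in D),$$
*where $Z$ is a standard Gaussian field with correlation function $\psi$, independent of $\Lambda$.*

With exponential $g$, formula (2.1) gives a mixing ALP for all $\tau$ at once. Its sample $\tau$th quantile on an expanding grid converges to zero almost surely. On any given design region it can be made as close as desired to the common scale model.

The next theorem goes beyond Gaussian mixtures and allows bounded marginals.

**Theorem 3.2** *Under (A1), (A2) and (A4), there is a mixing, circular, stationary complex field $\zeta$ on $\mathbb R^d$ with marginal density $p$ and spectral density $f$.*

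**Corollary 3.1** *Assume (A1) and (A2).*

*(i) Every symmetric unimodal density with finite variance is the marginal density of a mixing field with correlation function $\psi$.*

*(ii) Every continuous distribution, and in particular every $F_\tau$, is the marginal law of a mixing field with Spearman correlation function $\psi$.*

Semicontinuity and connectedness in (A4) are necessary.

**Proposition 3.1** *Suppose that an ergodic complex field on $\mathbb R^d$ has unit variance, a compactly supported spectral density and a rotation invariant marginal law. Then this law has a lower semicontinuous density $p$ with $\{p>0\}=\{a<|z|<b\}$ for some $0\le a<b\le\infty$.*

Thus, among rotation invariant laws of unit variance that dominate a positive multiple of Lebesgue measure near zero, (A4) characterizes those attainable with every $f$ satisfying (A2).

It remains to treat the ordinary correlation function of a field with skewed marginals. We do this on $\mathbb Z^d$, for an arbitrary law $F$ standardized to have mean 0 and variance 1. For $0\le c\le1$, write
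$$\psi^{(c)}(h)=c\,\psi(h)+(1-c)1_{\{h=0\}}$$
for the correlation function with nugget $1-c$.

**Theorem 3.3** *Suppose that some stationary field on $\mathbb Z^d$ has marginal law $F$ and an absolutely summable correlation function $\psi$. Then, for every $c<1$, there is a mixing field with marginal law $F$ and correlation function $\psi^{(c)}$.*

Let $\mathcal S$ be the class of laws of $\operatorname{Re}z$, where $z$ is a rotation invariant complex random variable. Write $S\le_{\rm cx}F$ if $E\varphi(S)\le\int\varphi\,dF$ for all convex $\varphi$, and define
$$c(F)=\sup\{ES^2:\ \operatorname{law}(S)\in\mathcal S,\ S\le_{\rm cx}F\}.$$

**Theorem 3.4** *If $c<c(F)$, then for every absolutely summable correlation function $\psi$ on $\mathbb Z^d$ there is a mixing field with marginal law $F$ and correlation function $\psi^{(c)}$. If $c>c(F)$, then for some such $\psi$ there is no stationary field with these properties. Moreover, $c(F)=1$ if and only if $F\in\mathcal S$.*

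## 4 Examples

### 4.1 A band-limited Laplace field

Let $\psi(h)=\prod_i\sin(h_i)/h_i$. Theorem 3.1 gives a mixing field with Laplace marginals and this correlation function. Constructions that need $\psi\ge0$ do not apply.

Nor does any transformation $H(G)$ of a mean square continuous stationary Gaussian field $G$. If $G$ has spectral measure $\mu$, then $H(G)$ has spectral measure $\sum_{k\ge1} c_k^2\mu^{*k}$, where the $c_k$ are the normalized Hermite coefficients of $H$. Bounded support forces $H$ to be a polynomial. But degree one gives a normal law, degree two gives a law bounded on one side, and higher degrees give a tail heavier than exponential.

### 4.2 Skewed marginals

Up to scale, $F_\tau$ is the law of $E_1/\tau-E_2/(1-\tau)$ for independent standard exponentials $E_1,E_2$. For $\tau\le1/2$, its centered version dominates the Laplace variable $(E_1-E_2)/(1-\tau)$ in convex order. Laplace laws belong to $\mathcal S$, and all laws in $\mathcal S$ are symmetric. After standardization, Theorem 3.4 therefore gives
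$$\frac{2\min(\tau,1-\tau)^2}{\tau^2+(1-\tau)^2}\le c(F_\tau)<1\qquad(\tau\ne1/2).$$
For every $\tau$, one may prescribe the correlation function of $Y$, as the common scale model does, or the Spearman correlation function of the errors. The ordinary correlation function of the errors is unrestricted only at the median.

### 4.3 A case where ergodicity is impossible

Let $F$ be the law of $\sqrt2\cos\Theta$ with $\Theta$ uniform on $[0,2\pi]$. Let $f$ be smooth, even and supported in $\{|\lambda_1|\ge0.2,\ |\lambda|\le0.3\}$. The field $\sqrt2\cos(\lambda\cdot x+\Theta)$, with $\lambda$ drawn independently from $f$, realizes this pair. No ergodic field on $\mathbb R^d$ or $\mathbb Z^d$ does.

Indeed, a smooth filter writes any stationary solution as $Y=\operatorname{Re}\zeta$, where $\zeta$ is bounded and has spectrum in $\operatorname{supp}f\cap\{\lambda_1>0\}$. The spectra of $\zeta^2$, $\zeta^4$ and $\zeta^3\bar\zeta$ avoid zero, so these variables have mean zero. Hence
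$$E|\zeta|^2=2EY^2=2,\qquad E|\zeta|^4=\tfrac83EY^4=4,$$
and $|\zeta|^2\equiv2$. On the lattice, this identity extends to the band-limited interpolant by the sampling theorem. The first paragraph of Section 6.4 shows that the paths are plane waves, which is incompatible with ergodicity and a spectral density. In particular, Theorem 3.3 can fail at $c=1$.

## 5 Discussion

The common exponential variable is not needed to combine asymmetric Laplace marginals with a freely chosen spectral density. The same holds for a large class of other marginals. The mixing in our results is in the ergodic sense. It cannot be upgraded to strong mixing in general, because band-limited fields have analytic paths.

Three questions remain. First, our constructions prove existence and give no convenient likelihood or convergence rate for quantile estimators. Second, we do not know whether (A2) can be dropped from Theorem 3.2, as it can in Theorem 3.1. Third, we have not characterized the laws for which mixing is always possible at the boundary value $c=c(F)$. Corollary 3.1 and Section 4.3 show that both outcomes occur.

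## 6 Appendix

### 6.1 Lemmas

Every field constructed below is a translation equivariant function of countably many independent marked stationary Poisson processes and a Gaussian white noise. We call such a field *noise driven*. Events that depend on finitely many of these sources in a bounded region are independent of their distant translates, and they approximate all events. Hence noise driven fields are jointly stationary and mixing. An $L^1$ limit of noise driven fields is noise driven. Each new step uses new independent sources.

A *tessellation of scale $t$* consists of the Voronoi cells $C_j$ of a Poisson process $\{x_j\}$ of intensity $t^{-d}$. The probability that the ball of radius $\rho$ about the origin lies in one cell has the form $\gamma(\rho/t)$. Here $\gamma$ is nonincreasing and $\gamma(0+)=1$, since the origin is almost surely interior to its cell. For a probability density $\phi$, put
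$$\chi_j=1_{C_j}*\phi,\qquad\text{so that}\quad\chi_j\ge0,\quad\sum_j\chi_j=1.$$

**Lemma 6.1** *(i) Let the marks $u_j$ be independent, with a common continuous density supported in the unit ball of $\mathbb R^m$, where $m\le2$. Then $\sum_j\chi_j(0)u_j$ has a continuous density supported in that ball.*

*(ii) The function $q(h)=E\sum_j\chi_j(h)\chi_j(0)$ has a continuous spectral density of mass $q(0)\le1$, which vanishes wherever $\hat\phi$ does.*

**Proof:** (i) Choose a ball of radius $\rho$ about the origin with $\phi$-mass at least $1/2$, and let $M$ be the number of cells meeting it. Then $\max_j\chi_j(0)\ge1/(2M)$. Given the tessellation, the sum therefore has a continuous density bounded by a constant times $M^m$.

Let $R_0$ be the distance from the origin to the nearest nucleus. The nuclei of these $M$ cells lie within distance $R_0+2\rho$ of the origin. Given $R_0$, the variable $M-1$ is thus dominated by a Poisson variable with mean $O((R_0+2\rho)^d)$. All moments of $R_0$ are finite, so $EM^2<\infty$. Dominated convergence gives continuity of the unconditional density.

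(ii) Let $q_t^\circ(h)$ be the probability that $0$ and $h$ lie in the same cell. This is the covariance function of independent signs placed on the cells. It is continuous at zero, and hence everywhere. If $0$ and $h$ share a cell, one of them has no nucleus within distance $|h|/2$, so $q_t^\circ$ is integrable. It therefore has a continuous spectral density. The function $q$ is the covariance of the same field convolved with $\phi$, which multiplies this density by $|\hat\phi|^2$. □

The next lemma turns weak convergence into a pointwise bound.

**Lemma 6.2** *Let $p$ be a lower semicontinuous density on $\mathbb R^m$, let $K\subset\{p>0\}$ be compact, and let $\varepsilon>0$. Suppose that $X_t\in K$ converges in law as $t\to\infty$ to a continuous density $p_0\le(1+\varepsilon)p$. Let $V$ be independent of $X_t$, with a continuous density supported in the unit ball. For every sufficiently small $\eta>0$, and then every sufficiently large $t$, the variable $X_t+\eta V$ has a continuous density that is compactly supported in $\{p>0\}$ and is at most $(1+2\varepsilon)p$.*

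**Proof:** Take a compact neighborhood $K'$ of $K$ in the open set $\{p>0\}$. Lower semicontinuity gives $p\ge c_0>0$ on $K'$. Let $v_\eta$ be the density of $\eta V$. For small $\eta$, the variable $X_t+\eta V$ lies in $K'$, and $\|p_0*v_\eta-p_0\|_\infty\le\varepsilon c_0/2$. For fixed $\eta$, the densities $z\mapsto Ev_\eta(z-X_t)$ are equicontinuous and converge pointwise to $p_0*v_\eta$. They therefore converge uniformly on $K'$, and are eventually at most $p_0+\varepsilon c_0$ there. □

We also use the fact that a nonnegative lower semicontinuous function on an open set is an increasing limit of nonnegative continuous functions with compact support in that set.

### 6.2 Proof of Theorem 3.1

Let $k$ be the unitary inverse Fourier transform of $\sqrt f$. It is real and even, and
$$\int k(x-y)k(x'-y)\,dy=\psi(x-x').$$
Thus $\kappa=k^2$ is a probability density. We construct $\Lambda\ge0$ so that $(\kappa*\Lambda)(0)$ has density exactly $g$.

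Call a field $\Lambda$, driven by the Poisson sources alone, *$\delta$-good* if it takes values in a compact subinterval of $J$ and $(\kappa*\Lambda)(0)$ has a continuous density $g_\Lambda$ with $(1-\delta)g_\Lambda\le g$. Put
$$\omega(\delta)=\sup\Big\{\int w\,r(w)\,dw:\ 0\le r\le g,\ \int r\le\delta\Big\},$$
which tends to zero with $\delta$.

*Step 1: Improving a good field.* Let $\Lambda$ be $\delta$-good, let $0<\delta'<1$, and set $\varepsilon=\delta'/2$. We also allow $\delta=1$. In that case no initial field is needed, and all terms involving it are omitted.

The deficit $g-(1-\delta)g_\Lambda$ is nonnegative and lower semicontinuous, with integral $\delta$. Choose a nonzero continuous function $r$, compactly supported in $J$, such that
$$0\le r\le g-(1-\delta)g_\Lambda,\qquad Q:=1-\delta+\int r\ge\frac1{1+\varepsilon}.$$
Take a tessellation of scale $t$. Independently for each cell, keep $\Lambda$ there with probability $\theta=(1-\delta)/Q$. Otherwise replace it by a constant drawn from $r/\int r$. Call the result $\Lambda_t$.

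Both $\Lambda_t$ and $\kappa*\Lambda_t$ take values in a compact subinterval of $J$ that does not depend on $t$. As $t\to\infty$, the $\kappa$-mass of the cell containing the origin tends to 1 in probability. Hence $(\kappa*\Lambda_t)(0)$ converges in law to the continuous density
$$g_0=\frac{(1-\delta)g_\Lambda+r}{Q}\le(1+\varepsilon)g.$$

On an independent tessellation of scale 1, let $U=\sum_j1_{C_j}u_j$, with real marks as in Lemma 6.1(i). That lemma shows that $(\kappa*U)(0)$ has a continuous density. By Lemma 6.2, the field $\Lambda'=\Lambda_t+\eta U$ is $\delta'$-good for small $\eta$ and large $t$, because $(1-\delta')(1+2\varepsilon)\le1$.

If $\delta\le1/2$, then $E\Lambda(0)=E(\kappa*\Lambda)(0)\le2$. Also $1-\theta\le\delta$ and $Q\ge1/2$. Taking $\eta\le\delta$, we obtain
$$E|\Lambda'(0)-\Lambda(0)|\le(1-\theta)E\Lambda(0)+Q^{-1}\!\int w\,r(w)\,dw+\eta\le3\delta+2\omega(\delta).\tag{6.1}$$

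*Step 2: Passing to the limit.* Fix $\beta>0$. Take $\delta_0=1$ and positive $\delta_n\le1/2$ for $n\ge1$, with
$$\sum_{n\ge1}\{3\delta_n+2\omega(\delta_n)\}\le\beta.$$
Step 1 produces $\delta_n$-good fields $\Lambda^{(n)}$. By (6.1), they converge in $L^1$ to a nonnegative noise driven field $\Lambda$, which we take jointly measurable.

Set $W=\kappa*\Lambda$. Then $(\kappa*\Lambda^{(n)})(0)\to W(0)$ in $L^1$. The corresponding densities $g_n$ satisfy $(g_n-g)_+\le\delta_ng_n$, so $\|g_n-g\|_1\le2\delta_n$. Therefore $W(0)$ has density $g$, and $E\Lambda(0)=1$.

With an independent white noise $B$, define
$$Y(x)=\int k(x-y)\sqrt{\Lambda(y)}\,B(dy),\qquad Z(x)=\int k(x-y)\,B(dy).$$
These fields are noise driven. Property (ii) holds by construction. Property (iii) follows from the Wiener isometry and $E\Lambda(y)=1$.

*Step 3: Closeness to the common scale model.* Since $(\sqrt a-\sqrt b)^2\le|a-b|$, both errors in the theorem are bounded by
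$$\Delta(x)=\iint\kappa(x-y)\kappa(y')\,E|\Lambda(y)-\Lambda(y')|\,dy\,dy'.$$
In the first application of Step 1, take $\eta\le\beta$. Then $\Lambda$ is within $2\beta$ in $L^1$ of a field that equals an independent constant, with mean at most 2, on each cell of scale $t$. Consequently,
$$\Delta(x)\le4\beta+4\iint\kappa(u)\kappa(v)\Big\{1-\gamma\Big(\frac{|x|+|u|+|v|}{t}\Big)\Big\}\,du\,dv.$$
This first scale $t$ may be arbitrarily large, and the integral tends to zero uniformly for $x\in D$. Taking $\beta=\alpha/8$ completes the proof. □

### 6.3 Proofs of Theorem 3.2 and Corollary 3.1

Here there are two deficits, one in the marginal and one in the spectrum. A random plane wave fills both.

Call a circular noise driven field $\zeta$ *$\delta$-good* if its marginal density $p_\zeta$ and spectral density $f_\zeta$ are continuous, have compact supports in $\mathbb D$ and $\{f>0\}$ respectively, and satisfy
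$$(1-\delta)p_\zeta\le p,\qquad(1-\delta)f_\zeta\le f.$$
Now put $\omega(\delta)=\sup\{\int|z|^2r:0\le r\le p,\ \int r\le\delta\}$. Fix a probability density $\phi$ on $\mathbb R^d$ whose Fourier transform is supported in the unit ball, and write $\phi_s(x)=s^{-d}\phi(x/s)$.

*Step 1: A smoothing field.* Choose $\lambda_0$ and $s$ so that the closed ball of radius $1/s$ about $\lambda_0$ lies in $\{f>0\}$. Use a tessellation of scale 1, the weights $\chi_j=1_{C_j}*\phi_s$, and rotation invariant complex marks $u_j$ as in Lemma 6.1(i). Put
$$V(x)=\sum_j\chi_j(x)\,u_j\,e^{i\lambda_0\cdot(x-x_j)}.$$
This field is circular, with covariance function $E|u_1|^2q(h)e^{i\lambda_0\cdot h}$. By Lemma 6.1, it has a continuous marginal density supported in the unit disc, and a continuous spectral density $f_V$ with compact support in $\{f>0\}$.

*Step 2: Improving a good field.* Let $\zeta$ be $\delta$-good, again allowing $\delta=1$ with no initial field. Let $0<\delta'<1$ and $\varepsilon=\delta'/2$. Choose a continuous radial function $r$, compactly supported in $\mathbb D$, with
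$$0\le r\le p-(1-\delta)p_\zeta,\qquad0<\int r<\delta,\qquad Q:=1-\delta+\int r\ge\frac1{1+\varepsilon}.$$
The two deficits carry the same variance:
$$\int\{f-(1-\delta)f_\zeta\}=1-(1-\delta)E|\zeta(0)|^2=\int|z|^2\{p-(1-\delta)p_\zeta\}>\int|z|^2r.$$
By (A2), we can therefore choose a continuous function $v$, compactly supported in $\{f>0\}$, such that
$$0\le v\le f-(1-\delta)f_\zeta,\qquad\int v=\int|z|^2r.$$

Take a tessellation of scale $t$, and mark its cells independently. With probability $\theta=(1-\delta)/Q$, put $\xi_j=\zeta$. Otherwise put $\xi_j(x)=z_je^{i\lambda_j\cdot(x-x_j)}$, where $z_j$ and $\lambda_j$ are drawn independently from $r/\int r$ and $v/\int v$. Given the tessellation, each $\xi_j$ has marginal and spectral densities
$$p_0=\frac{(1-\delta)p_\zeta+r}{Q}\le(1+\varepsilon)p,\qquad f_0=\frac{(1-\delta)f_\zeta+v}{Q}\le(1+\varepsilon)f.$$

Define
$$\zeta_t=\sum_j\chi_j\xi_j,\qquad\chi_j=1_{C_j}*\phi_{\sqrt t}.$$
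This field is circular. It is a convex combination, so its values lie in a closed disc $K\subset\mathbb D$ that does not depend on $t$. The cell of the origin contains the ball of radius $t^{3/4}$ with probability tending to 1. Its weight at the origin therefore tends to 1 in probability, and $\zeta_t(0)$ converges in law to $p_0$.

Let $\Gamma_0$ and $\Gamma_\zeta$ be the covariance functions corresponding to $f_0$ and $f_\zeta$. For $i\ne j$, the cross covariance of $\xi_i$ and $\xi_j$, given the tessellation, is $\theta^2\Gamma_\zeta$, because the plane waves are centered and independent. Hence $\zeta_t$ has covariance function $q\Gamma_0+(1-q)\theta^2\Gamma_\zeta$ and spectral density
$$f_t=\theta^2f_\zeta+\nu_t*(f_0-\theta^2f_\zeta),$$
where $\nu_t$ is the spectral density of $q$. By Lemma 6.1(ii), $\nu_t$ is supported in the ball of radius $t^{-1/2}$. Its mass $E\sum_j\chi_j(0)^2$ tends to 1. Thus $f_t$ is continuous and $f_t\to f_0$ uniformly. For large $t$, the supports of $f_t$ and $f_V$ lie in one compact subset of $\{f>0\}$, on which $f$ has a positive lower bound.

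Set $\zeta'=\zeta_t+\eta V$, with $V$ independent of $\zeta_t$. For small $\eta$ and large $t$, its spectral density $f_t+\eta^2f_V$ is at most $(1+2\varepsilon)f$. Lemma 6.2 gives the corresponding bound for its marginal density. Hence $\zeta'$ is $\delta'$-good. If $\delta\le1/2$, bounded convergence gives
$$\lim_{t\to\infty}E|\zeta_t(0)-\zeta(0)|^2=(1-\theta)E|\zeta(0)|^2+Q^{-1}\!\int|z|^2r\le2\delta+2\omega(\delta).$$
We may therefore also require $E|\zeta'(0)-\zeta(0)|^2\le3\delta+2\omega(\delta)$.

*Step 3: Passing to the limit.* Take $\delta_0=1$ and positive $\delta_n\le1/2$ with $\sum_n\{3\delta_n+2\omega(\delta_n)\}^{1/2}<\infty$. The resulting $\delta_n$-good fields converge in $L^2$ to a circular noise driven field $\zeta$. As in Section 6.2, its marginal density is $p$. The spectral densities $f^{(n)}$ of these fields satisfy $(f^{(n)}-f)_+\le\delta_nf^{(n)}$ and $\int f^{(n)}\to E|\zeta(0)|^2=1$. Thus $f^{(n)}\to f$ in $L^1$, and $\zeta$ has spectral density $f$. □

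**Proof of Corollary 3.1:** Normalize the law to have mean 0 and variance 1. By Khintchine's theorem (Feller, 1971, Section V.9), a symmetric unimodal density is the density of $RU$, where $U$ is uniform on $[-1,1]$ and $R>0$ is independent of $U$.

The first coordinate of a uniform point on the unit sphere in $\mathbb R^3$ has the law of $U$. The first two coordinates have the lower semicontinuous density
$$p_1(z)=\frac{1_{\{|z|<1\}}}{2\pi\sqrt{1-|z|^2}}.$$
So $RU$ is distributed as the real part of a variable $z$ with density $E\{R^{-2}p_1(\cdot/R)\}$. This density is lower semicontinuous by Fatou's lemma, and it is positive exactly on $\{|z|<\operatorname{ess\,sup}R\}$.

Apply Theorem 3.2 to the law of $z/\sqrt2$. The field $\sqrt2\operatorname{Re}\zeta$ has the required marginal. Circularity gives $E\zeta(x+h)\zeta(x)=0$, so its correlation function is $\psi$. For (ii), apply (i) to the uniform law and then apply the desired quantile function at each point. □

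### 6.4 Proof of Proposition 3.1

Write $\zeta=\zeta*\varphi$, where $\hat\varphi$ is smooth, compactly supported and equal to 1 on the spectrum. Since $\int|\zeta(y)|(1+|y|)^{-d-1}dy<\infty$ almost surely, the paths extend to entire functions of exponential type. If $|\zeta|$ is constant along a path, then $\zeta(z)\overline{\zeta(\bar z)}$ is constant on $\mathbb C^d$. The path is then identically zero or has no zeros. An entire function of exponential type without zeros is the exponential of an affine function, so $\zeta(x)=z_0e^{i\lambda\cdot x}$ with $\lambda$ real. If this happened with positive probability, ergodicity would make it almost sure and make $\lambda$ deterministic. The spectral measure would be an atom, a contradiction.

Thus $A=|\zeta|^2$ is almost surely analytic and nonconstant. By ergodicity, some fixed partial derivative, say $\partial_1A$, is almost surely not identically zero. Its zero set is null, so stationarity gives $\partial_1A(0)\ne0$ almost surely. A change of variables along the first axis shows that $A(0)$ has the density
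$$m(s)=E\sum_{\substack{0<u<1:\ A(ue_1)=s\\ \partial_1A(ue_1)\ne0}}\frac1{|\partial_1A(ue_1)|}.$$
Simple roots persist under small changes of $s$. Hence the sum is lower semicontinuous in $s$, and so is $m$ by Fatou's lemma.

Let $I$ be the interior of the convex hull of the support of $A(0)$, and let $s\in I$. For small $\eta>0$, ergodicity gives an $h$ with
$$P\{A(0)<s-\eta,\ A(h)>s+\eta\}>0.$$
On this event, let $L<\infty$ be the Lipschitz constant of $u\mapsto A(uh)$ on $[0,1]$. This path spends time at least $|H|/L$ in each Borel set $H\subset(s-\eta,s+\eta)$. Taking expectations shows that $m$ has a positive essential lower bound near $s$.

Replace $m(s)$ by its essential lower limit at $s$. The new function is lower semicontinuous. It is at least $m$ everywhere and at most $m$ at Lebesgue points, so it is a version of $m$. It is positive exactly on $I$. By rotation invariance, $p(z)=m(|z|^2)/\pi$ is the required density. □

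### 6.5 Proof of Theorem 3.3

Let $\mathcal R$ be the set of correlation functions of stationary fields on $\mathbb Z^d$ with marginal $F$. It is closed under countable mixtures. For $U$ uniform on $(0,1)$, put
$$\rho=-E\{F^{-1}(U)F^{-1}(1-U)\}.$$
Since $F^{-1}$ is nondecreasing and nonconstant, $0<\rho\le1$.

Fix $h\ne0$. On each line $x+\mathbb Zh$, pair consecutive sites, choosing between the two pairings by an independent fair coin. Give the pairs independent copies of $(F^{-1}(U),F^{-1}(U))$. The resulting stationary field has correlation $1/2$ at $\pm h$ and zero at all other nonzero lags. Using $(F^{-1}(U),F^{-1}(1-U))$ instead gives $-\rho/2$ at $\pm h$.

Mixing these laws with that of an independent field shows that $1_{\{0\}}+e\in\mathcal R$ whenever $e$ is even, $e(0)=0$ and $\|e\|_1\le\rho$. By convexity, for even $e$ with $e(0)=0$,
$$\psi^{(c)}+e\in\mathcal R\qquad\text{if }\|e\|_1\le(1-c)\rho.\tag{6.2}$$

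Put $\delta_n=4^{-n}$. Suppose that $Y_n$ is noise driven, with marginal $F$ and a correlation function $\psi_n$ such that $\|\psi_n-\psi^{(c)}\|_1\le\delta_n(1-c)\rho$. No field is needed at $n=0$. By (6.2),
$$\tilde\psi=\psi^{(c)}+\frac{1-\delta_n}{\delta_n}(\psi^{(c)}-\psi_n)$$
belongs to $\mathcal R$, and $(1-\delta_n)\psi_n+\delta_n\tilde\psi=\psi^{(c)}$.

Take a tessellation of scale $t$. On each cell $C_j$, with probability $\delta_n$, replace $Y_n$ by an independent copy of a stationary field with marginal $F$ and correlation function $\tilde\psi$. The copy is a mark of $x_j$ and is evaluated at $x-\lfloor x_j\rfloor$, so the result $Y_{n+1}$ is equivariant under $\mathbb Z^d$. Its marginal is $F$. Separating the cases of one cell and two different cells gives
$$\psi_{n+1}-\psi^{(c)}=(1-q_t^\circ)\{(1-\delta_n)^2\psi_n-\psi^{(c)}\}.$$
By dominated convergence this tends to zero in $\ell^1$ as $t\to\infty$, so the induction continues. Finally, $E|Y_{n+1}(0)-Y_n(0)|^2=2\delta_n$ for $n\ge1$. The $L^2$ limit is the required field. □

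### 6.6 Proof of Theorem 3.4

We use the theorem of Strassen (1965): $S\le_{\rm cx}F$ if and only if there is a coupling of $S$ with $Y\sim F$ such that $E(Y\mid S)=S$.

Suppose that $c<c(F)$. Choose a rotation invariant $z$ with $\operatorname{Re}z\le_{\rm cx}F$ and $c'=E(\operatorname{Re}z)^2>c$. Draw $\lambda$ independently from the spectral measure of $\psi$. The field $\operatorname{Re}(ze^{i\lambda\cdot x})$ is stationary with covariance function $c'\psi$. Apply Strassen's kernel independently at each site. The result has marginal $F$ and correlation function $\psi^{(c')}$. Theorem 3.3, with the factor $c/c'$, gives the first assertion.

Conversely, suppose that $\psi^{(c)}\in\mathcal R$ for every absolutely summable correlation function $\psi$. Take $\psi(h)=e^{-|h|^2/n}\cos h_1$ and let $n\to\infty$. The fixed marginal gives tightness and uniform integrability of the products $Y(0)Y(h)$. A weak limit $Y$ therefore has marginal $F$ and correlation function $c\cos h_1+(1-c)1_{\{h=0\}}$.

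By the spectral theorem, $Y(0)=\operatorname{Re}z+N$, where
$$z\circ T_x=e^{ix_1}z,\qquad E(\operatorname{Re}z)^2=c,$$
and $N$ has absolutely continuous spectrum. The law of $z$ is invariant under an irrational rotation, and hence under all rotations.

The square integrable functions of $z$ are spanned by functions $u(|z|)(z/|z|)^k$, $k\in\mathbb Z$, together with $1_{\{z=0\}}$. These are eigenfunctions of the translations, so they are orthogonal to $N$. Thus $E\{Y(0)\mid z\}=\operatorname{Re}z$. Jensen's inequality gives $\operatorname{Re}z\le_{\rm cx}F$, and so $c\le c(F)$.

If $F\in\mathcal S$, then clearly $c(F)=1$. If $c(F)=1$, the identity $E(Y-S)^2=1-ES^2$ in Strassen's coupling shows that $F$ is a weak limit of laws in $\mathcal S$. The corresponding planar laws have second moments at most 2, so they are tight. Any limit is rotation invariant, and its real part has law $F$. Hence $F\in\mathcal S$. □
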